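# A Short Proof of the Ample Parameterization Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev and Rockafellar compared the solution mapping of a finite-dimensional variational inclusion, having a $\mathcal C^1$ single-valued part and a closed-graph set-valued part, with that of a canonically perturbed first-order approximation. Calmness at an isolated solution, the Aubin property and single-valued Lipschitzian localization each pass from the approximation to the original, and they pass back when the parameterization is ample. We obtain all six implications from one minimization of a penalized residual. The proof uses only the mean value inequality and the attainment of a minimum on a compact set. It needs no iteration, fixed point theorem, implicit function theorem or generalized derivative. The same tool gives the proto-derivative formula under ample parameterization.

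**Keywords.** Variational inclusions, ample parameterization, calmness, Aubin property, Lipschitzian localization, proto-derivatives.

## 1. Introduction

Let $f:\mathbb R^d\times\mathbb R^n\to\mathbb R^m$ be $\mathcal C^1$ and let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph. Our subject is the behavior of the solution mapping

$$S(w)=\{x\mid f(w,x)+F(x)\ni0\}\tag{1.1}$$

near a point $(w_*,x_*)$ of its graph. It is to be compared with

$$S_*(y)=\{x\mid f_*(x)+F(x)\ni y\},\tag{1.2}$$

where $f_*:\mathbb R^n\to\mathbb R^m$ is any $\mathcal C^1$ function such that

$$f_*(x_*)=f(w_*,x_*),\qquad \nabla f_*(x_*)=\nabla_xf(w_*,x_*).\tag{1.3}$$

These assumptions remain in force throughout.

**Definition 1.1** (ample parameterization [5]). *The parameterization in (1.1) is ample at $(w_*,x_*)$ if*

$$\operatorname{rank}\nabla_wf(w_*,x_*)=m.\tag{1.4}$$

The main result of Dontchev and Rockafellar [5], stated there in three parts as Theorems 2.2, 3.2 and 4.2, concerns three Lipschitz-type properties. Each passes from $S_*$ to $S$, and under (1.4) from $S$ to $S_*$. Their proof goes through three composition theorems and rests on two separate existence arguments. One is a set-valued iteration of Lyusternik–Graves type, as in [4]. The other is the classical implicit function theorem, which is applied to a bordered system to produce a smooth reparameterization. The book [6] develops the subject further by means of contraction mapping principles. One can also argue through generalized derivatives, as in [8; Section 5] for the Aubin property, but the work then lies in the Mordukhovich criterion [14; 9.40] and the accompanying calculus.

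Here we make do with one short existence argument. We compare two parameterizations of the same inclusion and show that properties pass from an ample one to any other. Since (1.2) is always amply parameterized, this single implication covers both directions. The two inclusions agree wherever the difference of their single-valued parts vanishes, so the task is to correct a point until that residual is zero. A minimization over the parameter and the solution together does this. Its trivial case, in which only the parameter moves, takes the place of the reparameterization. No implicit function has to be constructed or differentiated, and no composite mapping is introduced.

The ingredients have known sources. Lemma 3.1 is a parametric statement of the kind found in Milyutin's perturbation theorem [2], and its trial step is the step of Graves [9]. The closest earlier method is that of Ioffe [11; Sections 3.1 and 4.1], who tests regularity by decreasing a residual along a graph, on the basis of Ekeland's principle [7]. That a coercive minimization can replace this principle in finite dimensions is the observation of Hiriart-Urruty [10]. The absorption of small terms in Section 4, and the derivation of a localization from the Aubin property and uniqueness, follow [5]. What we add is the arrangement under which one such minimization proves the whole theorem.

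Section 2 states the theorem and reduces it to one implication. Section 3 contains the minimization, and Section 4 completes the proof. Section 5 is a supplement that recovers the proto-derivative theorem of [5]. The results of [5] on graphically Lipschitzian mappings and polyhedral constraints are not treated.

Products of spaces carry the sum of the norms, matrices carry the operator norm, and $B_a(x)$ is the closed ball with center $x$ and radius $a$. A statement holds "near $0$" if it holds throughout some neighborhood of $0$.

## 2. Lipschitz-type properties

For the origins of the following three properties, see Dontchev [3], Aubin [1] and Robinson [12], respectively.

**Definition 2.1** (Lipschitz-type properties). *Let $\Gamma:\mathbb R^k\rightrightarrows\mathbb R^n$ and $x_*\in\Gamma(z_*)$. Each property below is said to hold at $z_*$ for $x_*$ if its condition is met for some $\gamma>0$ and some neighborhoods $U$ of $x_*$ and $V$ of $z_*$.*

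(a) *Calmness for isolated $x_*$: $\|x-x_*\|\le\gamma\|z-z_*\|$ whenever $z\in V$ and $x\in\Gamma(z)\cap U$.*

(b) *Aubin property: whenever $z,z'\in V$ and $x\in\Gamma(z)\cap U$, some $x'\in\Gamma(z')$ satisfies $\|x'-x\|\le\gamma\|z'-z\|$.*

(c) *Single-valued Lipschitzian localization: $z\mapsto\Gamma(z)\cap U$ is single-valued on $V$ and Lipschitz continuous there with constant $\gamma$.*

**Theorem 2.2** (Dontchev–Rockafellar [5]). *Fix one of the properties* (a), (b), (c). *If $S_*$ has it at $0$ for $x_*$, then $S$ has it at $w_*$ for $x_*$. Under (1.4) the converse holds as well.*

We prove this in the following equivalent form.

**Theorem 2.3** (transfer from an ample parameterization). *Assume (1.4). Let $g:\mathbb R^l\times\mathbb R^n\to\mathbb R^m$ be $\mathcal C^1$, let $v_*\in\mathbb R^l$ satisfy*

$$g(v_*,x_*)=f(w_*,x_*),\qquad\nabla_xg(v_*,x_*)=\nabla_xf(w_*,x_*),\tag{2.1}$$

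*and put $T(v)=\{x\mid g(v,x)+F(x)\ni0\}$. If $S$ has one of the properties* (a), (b), (c) *at $w_*$ for $x_*$, then $T$ has the same property at $v_*$ for $x_*$.*

**Proof of Theorem 2.2.** Take $g(y,x)=f_*(x)-y$ and $v_*=0$. Then $T=S_*$, and (2.1) is (1.3). Under (1.4), Theorem 2.3 carries each property from $S$ to $S_*$. Since $\nabla_yg=-I$ has rank $m$, the theorem also applies with $f$ and $g$ interchanged, whether or not (1.4) holds. This carries each property from $S_*$ to $S$. □

## 3. Correction along a graph

Let $e:\mathbb R^l\times\mathbb R^d\times\mathbb R^n\to\mathbb R^m$ be a $\mathcal C^1$ function of $(v,w,x)$ such that

$$e(0)=0,\qquad B:=\nabla_we(0)\text{ has rank }m,\qquad\nabla_xe(0)=0.\tag{3.1}$$

By the mean value inequality there is a $\kappa>0$ such that, for each $\varepsilon>0$, the estimates

$$\|e(v',w,x)-e(v,w,x)\|\le\kappa\|v'-v\|,\tag{3.2}$$

$$\|e(v,w',x')-e(v,w,x)-B(w'-w)\|\le\varepsilon\big(\|w'-w\|+\|x'-x\|\big)\tag{3.3}$$

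hold for all arguments near $0$.

**Lemma 3.1** (correction along a graph). *Assume (3.1), and let $\Gamma:\mathbb R^d\rightrightarrows\mathbb R^n$ have closed graph and the Aubin property at $0$ for $0$. Then there is a $c>0$ such that, for all $v$ and all $p\in\operatorname{gph}\Gamma$ near $0$, some $q\in\operatorname{gph}\Gamma$ satisfies*

$$e(v,q)=0,\qquad\|q-p\|\le c\|e(v,p)\|.$$

**Proof.** Let $\gamma$ be an Aubin constant for $\Gamma$ and choose a matrix $R$ with $BR=I$. Put $K=(1+\gamma)\|R\|$ and $c=3K$. The function

$$q\mapsto\|q-p\|+c\|e(v,q)\|$$

is continuous with bounded sublevel sets, so it has a minimizer $q=(w,x)$ on the closed set $\operatorname{gph}\Gamma$. Write $r=e(v,q)$. Comparing $q$ with $p$ gives

$$\|q-p\|+c\|r\|\le c\|e(v,p)\|.\tag{3.4}$$

It remains to show that $r=0$.

By (3.4), both $q$ and $r$ tend to $0$ as $(v,p)\to0$. For $(v,p)$ near $0$, the Aubin property therefore supplies a point

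$$q'=(w-Rr,\,x')\in\operatorname{gph}\Gamma\quad\text{with}\quad\|q'-q\|\le K\|r\|.$$

Since $BRr=r$, estimate (3.3) with $\varepsilon=1/(2K)$ gives $\|e(v,q')\|\le\frac12\|r\|$. Comparing $q$ with $q'$ and using the triangle inequality, we get

$$c\|r\|\le\|q'-q\|+c\|e(v,q')\|\le\Big(\frac c3+\frac c2\Big)\|r\|.$$

Hence $r=0$. □

**Corollary 3.2** (correction of the parameter alone). *Assume only the first two conditions in (3.1). Then there is a $c_0>0$ such that, for all $(v,w,x)$ near $0$, some $w'$ satisfies*

$$e(v,w',x)=0,\qquad\|w'-w\|\le c_0\|e(v,w,x)\|.$$

**Proof.** Apply the lemma with the pair $(v,x)$ as its first variable and with its third variable in $\mathbb R^0=\{0\}$. Take $\Gamma(w)=\{0\}$ for all $w$. □

## 4. Transfer of the three properties

**Proof of Theorem 2.3.** Translate $v_*$, $w_*$ and $x_*$ to $0$, and put

$$e(v,w,x)=f(w,x)-g(v,x).$$

Then (3.1) holds by (1.4) and (2.1). Moreover,

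$$x\in S(w)\iff x\in T(v)\qquad\text{whenever }e(v,w,x)=0.\tag{4.1}$$

Let $\gamma$ be the constant in the property assumed for $S$. Take $c_0$ from Corollary 3.2, and use (3.3) with $\varepsilon=1/(2\gamma c_0)$.

For each $(v,x)\in\operatorname{gph}T$ near $0$, Corollary 3.2 at $(v,0,x)$ provides a $w$ with

$$e(v,w,x)=0,\qquad\|w\|\le c_0\|e(v,0,x)\|\le c_0\kappa\|v\|+\frac{\|x\|}{2\gamma}.\tag{4.2}$$

Thus $(w,x)$ lies in $\operatorname{gph}S$ and tends to $0$ with $(v,x)$. We use this $w$ in all three cases.

(a) *Calmness.* For $(v,x)\in\operatorname{gph}T$ near $0$, the calmness of $S$ and (4.2) give

$$\|x\|\le\gamma\|w\|\le\gamma c_0\kappa\|v\|+\tfrac12\|x\|.$$

Hence $\|x\|\le2\gamma c_0\kappa\|v\|$.

(b) *Aubin property.* The graph of $S$ is closed, because $f$ is continuous and $\operatorname{gph}F$ is closed. For $(v,x)\in\operatorname{gph}T$ and $v'$ near $0$, apply Lemma 3.1 to $\Gamma=S$, the parameter $v'$ and the point $p=(w,x)$. It yields $(w',x')\in\operatorname{gph}S$ with $e(v',w',x')=0$. Then $x'\in T(v')$ by (4.1). Since $e(v,w,x)=0$, the lemma and (3.2) give

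$$\|x'-x\|\le c\|e(v',w,x)\|\le c\kappa\|v'-v\|.$$

(c) *Lipschitzian localization.* Suppose $x,x'\in T(v)$, with $v,x,x'$ near $0$. Corollary 3.2 at $(v,w,x')$, together with (4.1) and (3.3), yields a $w'$ with $x'\in S(w')$ and

$$\|w'-w\|\le c_0\|e(v,w,x')\|\le\frac{\|x'-x\|}{2\gamma}.$$

Both $(w,x)$ and $(w',x')$ are near $0$, so they lie in the graph of the localization of $S$. Hence $\|x'-x\|\le\gamma\|w'-w\|\le\frac12\|x'-x\|$, and $x'=x$.

The localization also gives $S$ the Aubin property, so $T$ has that property by (b), say with constant $\mu$. Choose $U=B_a(0)$ and $V=B_b(0)$, with $3\mu b\le a$, on which both this property and the uniqueness just proved hold. Starting from $0\in T(0)$, we find for each $v\in V$ a point $t(v)\in T(v)$ of norm at most $\mu b$. By uniqueness, $T(v)\cap U=\{t(v)\}$. For $v,v'\in V$, some point of $T(v')$ lies within $\mu\|v'-v\|$ of $t(v)$. Its norm is at most $3\mu b$, so it is $t(v')$. Thus $t$ is Lipschitz continuous on $V$. □

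## 5. Generalized differentiation

Corollary 3.2 also gives [5; Theorem 6.1] directly. The argument is the usual one for tangents to an inverse image, which goes back to Lyusternik; see [11; Section 1.2] and [14; 6.7].

Given a sequence $\tau_k\searrow0$, call $u$ a *tangent along $(\tau_k)$* to a set $G$ at $z\in G$ if $(z_k-z)/\tau_k\to u$ for some points $z_k\in G$. The *graphical derivative* $D\Gamma(z_*|x_*)$ is the mapping whose graph consists of the vectors tangent to $\operatorname{gph}\Gamma$ at $(z_*,x_*)$ along some sequence. The mapping $\Gamma$ is *proto-differentiable* at $z_*$ for $x_*$ if each of these vectors is tangent along every sequence [13].

**Theorem 5.1** (proto-derivatives [5]). *Assume (1.4), and put $y_*=-f(w_*,x_*)$, $A=\nabla_xf(w_*,x_*)$ and $B=\nabla_wf(w_*,x_*)$. Then*

$$DS(w_*|x_*)(w')=\{x'\mid Bw'+Ax'+DF(x_*|y_*)(x')\ni0\}.\tag{5.1}$$

*Moreover, $S$ is proto-differentiable at $w_*$ for $x_*$ if and only if $F$ is proto-differentiable at $x_*$ for $y_*$.*

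**Proof.** Translate $w_*$ and $x_*$ to $0$, put $L(w',x')=(x',-Bw'-Ax')$, and fix $\tau_k\searrow0$. We claim that, along this sequence, $(w',x')$ is tangent to $\operatorname{gph}S$ at $0$ exactly when $L(w',x')$ is tangent to $\operatorname{gph}F$ at $(0,y_*)$.

Necessity holds because $(w,x)\mapsto(x,-f(w,x))$ maps $\operatorname{gph}S$ into $\operatorname{gph}F$ and has derivative $L$ at $0$. For sufficiency, let $(x_k,y_*+v_k)\in\operatorname{gph}F$ with $(x_k,v_k)/\tau_k\to L(w',x')$. The function $e(v,w,x)=f(w,x)+y_*+v$ satisfies the first two conditions in (3.1), and $e(v_k,\tau_kw',x_k)=o(\tau_k)$. For large $k$, Corollary 3.2 gives $w_k=\tau_kw'+o(\tau_k)$ with $e(v_k,w_k,x_k)=0$. Then $x_k\in S(w_k)$, which proves the claim.

Formula (5.1) follows by taking the union over all sequences. The equivalence follows from the claim because $L$ is surjective under (1.4). □
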